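\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title[Elementary proofs for admissibility and robustness of ISS]
{Elementary proofs of two theorems on admissibility and input-to-state
stability for positive semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93C05, 93C28, 47B65, 47D06}
\keywords{Positive semigroup, admissible control operator, input-to-state
stability, Desch--Schappacher perturbation}

\begin{document}

\begin{abstract}
We give short proofs of the two theorems in a paper of El Gantouh, Liu, Lu
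and Cao. The first derives $L^1$-admissibility of positive control operators
from a lower resolvent estimate on the positive cone of a Banach lattice. The
second concerns a positive semigroup and a positive $L^p$-admissible
perturbation, $p<\infty$, such that the perturbed semigroup has spectrum
determined growth. It states that the perturbed system is exponentially
input-to-state stable (ISS) exactly when the unperturbed system is and a
small-gain condition holds. We read the first theorem off the inequality that
proves generation, and we obtain the second from a Volterra series and the
triangle inequality. Neither the Perron--Frobenius theory of positive
operators nor any perturbation theorem is quoted.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper is about the linear control system
\begin{equation}\label{sys}
\dot z(t)=Az(t)+Bu(t),\quad t>0,\qquad z(0)=x,
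\end{equation}
and its positive perturbations. Here $A$ is the generator of a C$_0$-semigroup
$(T(t))_{t\ge0}$ on a Banach space $X$, with spectral bound $s(A)$ and growth
bound $\omega_0(A)$. Completing $X$ for the norm
$\|x\|_{-1}=\|R(\lambda,A)x\|$ gives the extrapolation space $X_{-1}$;
different $\lambda\in\rho(A)$ give equivalent norms. The semigroup extends to
a semigroup $T_{-1}$ on $X_{-1}$, whose generator $A_{-1}$ has domain $X$
\cite[Sect.~II.5]{EN}. Inputs take values in a Banach space $U$, and
$B\in\calL(U,X_{-1})$.

\begin{definition}
Let $1\le p<\infty$. The pair $(A,B)$ is $L^p$-admissible if
\[
\Phi_\tau u:=\int_0^\tau T_{-1}(\tau-s)Bu(s)\,ds
\]
lies in $X$ for every $u\in L^p(\R_+;U)$ and one (equivalently, every)
$\tau>0$.
\end{definition}

Besides basic semigroup theory, including the Hille--Yosida theorem, we use
two standard facts.
\begin{itemize}
\item[(F1)] If $(A,B)$ is $L^p$-admissible and $u\in L^p_{loc}(\R_+;U)$, then
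$t\mapsto\Phi_tu$ is continuous in $X$, and
$\|\Phi_tu\|\le\kappa_\tau\|u\|_{L^p([0,t];U)}$ for $0\le t\le\tau$, with
$\kappa_\tau$ independent of $u$ and $t$ \cite[Sects.~2 and~4]{W}.
\item[(F2)] (Variation of constants in $X_{-1}$, \cite[Prop.~3.1.16]{ABHN}.)
For $z\in C(\R_+;X)$ and $f\in L^1_{loc}(\R_+;X_{-1})$, one of the identities
\[
z(t)=x+\int_0^t\big(A_{-1}z(s)+f(s)\big)ds,\qquad
z(t)=T(t)x+\int_0^tT_{-1}(t-s)f(s)\,ds
\]
holds for all $t\ge0$ if and only if the other does.
\end{itemize}

El Gantouh, Liu, Lu and Cao proved two theorems on \eqref{sys} in Banach
lattices. Their admissibility theorem \cite[Thm.~2.1]{ELLC} assumes a lower
resolvent estimate that goes back to Batty and Robinson \cite{BR} and Arendt
\cite{A}. Its proof quotes the generation theorem \cite[Thm.~2.5]{A} and then
uses the hypothesis a second time, on positive step functions. Their
robustness theorem \cite[Thm.~3.1]{ELLC} characterizes ISS under positive
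Desch--Schappacher perturbations. Its proof rests on five outside results:
\begin{itemize}
\item the Desch--Schappacher theorem \cite{DS}, with the Dyson--Phillips
series;
\item the fact that a finite spectral bound of a positive semigroup is a
spectral value;
\item the variant \cite[Thm.~3.2]{BJVW} of a theorem of Voigt \cite{V}, which
in turn uses Pringsheim's theorem;
\item a theorem of Hadd on the invariance of admissibility under perturbation;
\item the characterization of ISS in \cite[Prop.~2.10]{JNPS}.
\end{itemize}
Other order-theoretic criteria for admissibility can be found in \cite{AGPS}.
The later paper \cite{EZZL} gives a small-gain theorem for unbounded boundary
couplings under a lower resolvent estimate; we do not treat such couplings.

We prove both theorems of \cite{ELLC} in full. For the first, whose original
proof is already short, the gain is that one inequality does everything: the
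right-hand side of Arendt's Hille--Yosida estimate is the norm of $X_{-1}$, so
that estimate also bounds the control operator. The larger gain is in the
second theorem, where none of the five results above is quoted. A single
positive operator $W$ maps unperturbed trajectories to perturbed ones. Applied
to orbits, it produces the perturbed semigroup. Applied to forced
trajectories, it transfers the input estimate. Applied to constant functions,
it gives the identity \eqref{key}, from which the necessity of the small-gain
condition follows in three lines. Sufficiency is the triangle inequality in a
Laplace integral. The argument needs no admissibility hypothesis on $B$ and
also covers $L^\infty$ inputs. Remarks \ref{rem:credit1} and
\ref{rem:credit2} record the origin of the ingredients.

Outline of the paper: Section \ref{sec:adm} contains the admissibility theorem
(Theorem \ref{thm:adm}) and Section \ref{sec:iss} the robustness theorem
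(Theorem \ref{thm:iss}). The two proofs are independent. Section
\ref{sec:app} applies the results to a renewal equation.

\medskip
{\bf Notation and terminology:} Banach lattices are real, and $X_+$ is the
positive cone of $X$. Spectral notions, including the spectral radius
$r(\cdot)$, refer to the complexification, in which
$|x|=\sup_{\theta\in\R}\re(e^{i\theta}x)$. A positive operator $Q$ between
Banach lattices satisfies $|Qx|\le Q|x|$. Hence its norm can be computed on
the positive cone, and $0\le Q\le Q'$ implies $\|Q\|\le\|Q'\|$.

An operator $A$ is resolvent positive if $R(\lambda,A)$ exists and is positive
for all large real $\lambda$. The expansion
$R(\lambda,A)=\sum_{n\ge0}(\mu-\lambda)^nR(\mu,A)^{n+1}$ propagates positivity
to the left, so that $R(\lambda,A)\ge0$ for all $\lambda>s(A)$.

The space $X_{-1}$ is ordered by the closure $X_{-1,+}$ of $X_+$, and
$\calL_+$ denotes bounded positive operators. If $T$ is positive, then by
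continuity $T_{-1}$ is positive and $R(\lambda,A_{-1})X_{-1,+}\subset X_+$ for
large $\lambda$. Since $\lambda R(\lambda,A)x\to x$ for $x\in X$, it follows
that
\begin{equation}\label{cone}
X\cap X_{-1,+}=X_+
\end{equation}
(this is \cite[Prop.~2.3]{BJVW}). In particular, if $T$ and $B$ are positive
and $(A,B)$ is $L^p$-admissible, then each $\Phi_\tau$ maps positive inputs
into $X_+$. Such a pair is called positive $L^p$-admissible.

\section{Admissibility of positive control operators}\label{sec:adm}

The following statement consists of \cite[Thm.~2.1]{ELLC} and the generation
theorem on which it depends. We prove them together.

\begin{theorem}\label{thm:adm}
Let $X$ and $U$ be Banach lattices and let $A$ be densely defined and
resolvent positive on $X$. Suppose that there are $\lambda_0>s(A)$ and $c>0$
with
\begin{equation}\label{lower}
\|R(\lambda_0,A)x\|\ge c\|x\|,\qquad x\in X_+.
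\end{equation}
Then $A$ generates a positive C$_0$-semigroup, $\omega_0(A)=s(A)$, and $(A,B)$
is positive $L^1$-admissible for every $B\in\calL_+(U,X_{-1})$.
\end{theorem}

\begin{proof}
Write $R_\lambda$ for $R(\lambda,A)$ and for its bounded extension
$X_{-1}\to X$. Let $\omega>s(A)$ be arbitrary. Since
$R_{\lambda_0}=(I+(\omega-\lambda_0)R_{\lambda_0})R_\omega$, estimate
\eqref{lower} holds at $\omega$ with another constant. Passing to $A-\omega$
affects neither generation nor admissibility, so we may assume that
$\lambda_0=\omega=0$ and $\|x\|_{-1}=\|R_0x\|$.

For $\lambda>0$ put $J_\lambda=\lambda R_\lambda\ge0$. Then
$R_0J_\lambda=R_0-R_\lambda\le R_0$, and therefore
\begin{equation}\label{HY}
c\|J_\lambda^nx\|\le\|R_0J_\lambda^nx\|\le\|R_0x\|=\|x\|_{-1},
\qquad x\in X_+,\ n\ge1.
\end{equation}
Thus $\|J_\lambda^n\|_{\calL(X)}\le M:=\|R_0\|_{\calL(X)}/c$. By the
Hille--Yosida theorem, $A$ generates a semigroup bounded by $M$, which is
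positive because $T(t)x=\lim_nJ_{n/t}^nx$. As $\omega$ was arbitrary, we also
get $\omega_0(A)=s(A)$.

By continuity, \eqref{HY} holds for $x\in X_{-1,+}$. With $n=1$ it shows that
the positive operators $J_\lambda B:U\to X$ have norm at most $\|B\|/c$. If
$u$ is a step function, then $\Phi_\tau u$ is a sum of integrals of orbits of
$T_{-1}$, so it lies in $D(A_{-1})=X$. Hence
\[
\|\Phi_\tau u\|
=\lim_{\lambda\to\infty}\Big\|\int_0^\tau T(\tau-s)J_\lambda Bu(s)\,ds\Big\|
\le\frac{M\|B\|}{c}\,\|u\|_{L^1}.
\]
Step functions are dense in $L^1$, and $\Phi_\tau:L^1\to X_{-1}$ is
continuous. So $\Phi_\tau$ maps all of $L^1$ into $X$, and it is positive by
\eqref{cone}.
\end{proof}

\begin{remark}\label{rem:credit1}
Inequality \eqref{HY} on $X_+$ is Arendt's argument for
\cite[Thm.~2.5]{A}. That a uniform bound on $J_\lambda B$ gives
$L^1$-admissibility is a form of the Favard space criterion; see \cite{MBFH}.
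We only add the observation that the former supplies the hypothesis of the
latter.
\end{remark}

\section{Robustness of ISS}\label{sec:iss}

In this section $U$ is a Banach space, $B\in\calL(U,X_{-1})$ is arbitrary, and
we work under the following hypothesis.
\begin{itemize}
\item[(H)] $A$ generates a positive C$_0$-semigroup $T$ on a Banach lattice
$X$, $P\in\calL_+(X,X_{-1})$, and $(A,P)$ is $L^p$-admissible for some
$p\in[1,\infty)$.
\end{itemize}
Let $A_P$ be the restriction of $A_{-1}+P$ to
$\{x\in X:(A_{-1}+P)x\in X\}$. The perturbed system is
\begin{equation}\label{pert}
\dot z(t)=A_Pz(t)+Bu(t),\quad t>0,\qquad z(0)=x.
\end{equation}
A \emph{solution} is a function $z=z(\cdot,x,u)\in C(\R_+;X)$ such that
\begin{equation}\label{integrated}
z(t)=x+\int_0^t\big((A_{-1}+P)z(s)+Bu(s)\big)ds\quad\text{in }X_{-1},
\qquad t\ge0.
\end{equation}
Remark \ref{rem:mild} checks that these are exactly the continuous mild
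solutions used in \cite{ELLC}. System \eqref{sys} is the case $P=0$.

\begin{definition}
Let $q\in[1,\infty]$. System \eqref{pert} is exponentially $L^q$-ISS
($eL^q$-ISS) if it has a solution for all $x\in X$ and $u\in L^q(\R_+;U)$, and
there are constants $N,\mu,G>0$, independent of $x$ and $u$, with
\[
\|z(t,x,u)\|\le Ne^{-\mu t}\|x\|+G\|u\|_{L^q(\R_+;U)},\qquad t\ge0.
\]
\end{definition}

By (F1) and \eqref{cone}, the formula
\[
(Vf)(t)=\int_0^tT_{-1}(t-s)Pf(s)\,ds
\]
defines a positive operator on $C(\R_+;X)$ and on each $C([0,\tau];X)$. On the
latter space, iterating
$\|(Vf)(t)\|^p\le\kappa_\tau^p\int_0^t\|f(s)\|^pds$ gives
$\|V^n\|\le\kappa_\tau^n(\tau^n/n!)^{1/p}$. Hence
\[
W:=(I-V)^{-1}=\sum_{n\ge0}V^n\ge I
\]
exists on $C(\R_+;X)$ and is bounded on each $C([0,\tau];X)$.

\begin{proposition}\label{prop:W}
Assume {\rm(H)}.
\begin{itemize}
\item[(i)] For given $x\in X$ and $u\in L^1_{loc}(\R_+;U)$, system
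\eqref{pert} has a solution $z$ if and only if \eqref{sys} has a solution $y$.
They are unique, and $z=Wy$, $y=(I-V)z$.
\item[(ii)] $A_P$ generates the C$_0$-semigroup $S$ given by
$S(\cdot)x=W(T(\cdot)x)$. In particular, $0\le T(t)\le S(t)$.
\end{itemize}
\end{proposition}

\begin{proof}
By (F2) with $f=Pz+Bu$, equation \eqref{integrated} says that
$z(t)-(Vz)(t)=T(t)x+\Phi_tu$. This proves (i).

For $u=0$ the solution is $S(\cdot)x$. Its time shifts are again solutions, so
uniqueness makes $S$ a C$_0$-semigroup. Differentiating \eqref{integrated} at
$t=0$ shows that its generator $\tilde A$ is a restriction of $A_P$. For
$\lambda>\omega_0(\tilde A)$ the operator $\lambda-\tilde A$ is onto, while
$\lambda-A_P$ is injective, since $A_Px=\lambda x$ forces
$S(t)x=e^{\lambda t}x$. Hence $\tilde A=A_P$.
\end{proof}

For $\re\lambda>\omega_0(A)$ define bounded operators on $X$ by
\[
K_\lambda x:=R(\lambda,A_{-1})Px=\int_0^\infty e^{-\lambda s}T_{-1}(s)Px\,ds .
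\]
They depend norm-continuously on $\lambda$ and are positive for real
$\lambda$. The factorization
$\lambda-A_{-1}-P=(\lambda-A_{-1})(I-K_\lambda)$ shows that
\begin{equation}\label{factor}
r(K_\lambda)<1\quad\Longrightarrow\quad\lambda\in\rho(A_P)\ \text{ and }\
R(\lambda,A_P)=(I-K_\lambda)^{-1}R(\lambda,A).
\end{equation}
We write $K=K_0$ when $\omega_0(A)<0$. The next lemma is the core of the
proof.

\begin{lemma}\label{lem:gain}
Assume {\rm(H)}. Then
\[
\omega_0(A_P)<0\quad\Longrightarrow\quad
\omega_0(A)<0\ \text{ and }\ r(K)<1\quad\Longrightarrow\quad s(A_P)<0.
\]
\end{lemma}

\begin{proof}
Let $\omega_0(A_P)<0$. Then $\omega_0(A)<0$, because $0\le T\le S$. Regard
$x\in X$ as a constant function. We have
$(Vx)(t)=\int_0^tT_{-1}(s)Px\,ds=Kx-T(t)Kx$, that is,
\[
(I-V)x=(I-K)x+T(\cdot)Kx.
\]
Apply $W$ and evaluate at a time $\tau$ with $\|S(\tau)K\|\le\frac12$. With the
positive operator $Lx:=(Wx)(\tau)$ on $X$, this gives
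\begin{equation}\label{key}
I=L(I-K)+S(\tau)K.
\end{equation}
Multiply on the right by $H_n:=I+K+\dots+K^n$ to get
\[
0\le H_n=L-LK^{n+1}+S(\tau)KH_n\le L+S(\tau)KH_n.
\]
Hence $\|H_n\|\le2\|L\|$. Since $0\le(n+1)K^n\le H_n^2$, we have
$\|K^n\|\le4\|L\|^2/(n+1)<1$ for large $n$. So $r(K)<1$.

Now let $\omega_0(A)<0$ and $r(K)<1$. Choose $n$ with $\|K^n\|<1$, and then
$\sigma\in(\omega_0(A),0)$ with $\|K_\sigma^n\|<1$. For $\re\lambda\ge\sigma$,
$\theta\in\R$ and complex $x$,
\[
\re(e^{i\theta}K_\lambda x)
=\int_0^\infty T_{-1}(s)P\re(e^{i\theta-\lambda s}x)\,ds\le K_\sigma|x|,
\]
where the inequality holds in $X$ by \eqref{cone}. Thus
$|K_\lambda x|\le K_\sigma|x|$, and so
$\|K_\lambda^n\|\le\|K_\sigma^n\|<1$. By \eqref{factor}, every such $\lambda$
lies in $\rho(A_P)$. Hence $s(A_P)\le\sigma<0$.
\end{proof}

\begin{remark}\label{rem:mild}
Fix a real $\lambda>\omega_0(A_P)$. Lemma \ref{lem:gain}, applied to
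$A-\lambda$, gives $r(K_\lambda)<1$. By \eqref{factor}, the extrapolation
norms of $A$ and $A_P$ are equivalent, so both have the completion $X_{-1}$.
The operators $(A_P)_{-1}$ and $A_{-1}+P$ belong to $\calL(X,X_{-1})$ and
agree on the dense set $D(A_P)$, so they are equal. By (F2) for $A_P$, a
function $z\in C(\R_+;X)$ therefore satisfies \eqref{integrated} if and only
if $z(t)=S(t)x+\int_0^tS_{-1}(t-s)Bu(s)\,ds$. Thus, for $q<\infty$, our notion
of $eL^q$-ISS is that of \cite[Def.~3.1]{ELLC}.
\end{remark}

It remains to note that the input estimate can be tested on one interval.

\begin{lemma}\label{lem:local}
Assume {\rm(H)}, and let $q\in[1,\infty]$ and $\|S(\tau)\|\le\frac12$ with
$\tau>0$. Suppose that there is $C$ such that, for all $u\in L^q(\R_+;U)$, the
solution $z(\cdot,0,u)$ exists and has norm at most $C\|u\|_{L^q}$ on
$[0,\tau]$. Then \eqref{pert} is $eL^q$-ISS.
\end{lemma}

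\begin{proof}
By uniqueness, $z(t+\tau,0,u)=S(\tau)z(t,0,u)+z(\tau,0,u(t+\cdot))$. So the
bound $\|z(t,0,u)\|\le2C\|u\|_{L^q}$ passes from $t$ to $t+\tau$ and holds for
all $t\ge0$. Adding the exponentially decaying term $S(t)x$ gives the claim.
\end{proof}

The following theorem contains \cite[Thm.~3.1]{ELLC}, where in addition $q$ is
finite and $B$ is assumed to be admissible.

\begin{theorem}\label{thm:iss}
Assume {\rm(H)} and $\omega_0(A_P)=s(A_P)$. For every $B\in\calL(U,X_{-1})$
and $q\in[1,\infty]$, the following are equivalent:
\begin{itemize}
\item[(i)] the perturbed system \eqref{pert} is $eL^q$-ISS;
\item[(ii)] the system \eqref{sys} is $eL^q$-ISS and $r(R(0,A_{-1})P)<1$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $u=0$. Under (i) we get $\omega_0(A_P)<0$, and Lemma \ref{lem:gain} gives
$r(K)<1$. Under (ii) we get $\omega_0(A)<0$, and the same lemma gives
$\omega_0(A_P)=s(A_P)<0$. In either case, then, $r(K)<1$ and
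$\|T(\tau)\|\le\|S(\tau)\|\le\frac12$ for some $\tau>0$.

The system that is assumed to be $eL^q$-ISS satisfies the hypothesis of Lemma
\ref{lem:local} (for \eqref{sys}, read that lemma with $P=0$). So does the
other, by Proposition \ref{prop:W}(i), since $W$ and $I-V$ are bounded on
$C([0,\tau];X)$. Hence both systems are $eL^q$-ISS.
\end{proof}

\begin{remark}\label{rem:credit2}
The Volterra operator $V$ is the classical tool for Desch--Schappacher
perturbations \cite[Sect.~III.3]{EN}. Formula \eqref{factor} and its use in
Remark \ref{rem:mild} follow \cite[Prop.~4.2]{BJVW}. The idea of bounding the
partial sums $H_n$ comes from \cite[Lem.~3.1]{BJVW}, which adapts \cite{V}.
There the bound is derived from a positive resolvent on $X_{-1}$, and the
conclusion from Pringsheim's theorem. We replace these two steps by
\eqref{key} and by squaring $H_n$, a device familiar from proofs of the
Datko--Pazy theorem. The bound $|K_\lambda x|\le K_\sigma|x|$ is the usual
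domination of a Laplace transform, and Lemma \ref{lem:local} is the usual
passage from finite to infinite time (compare \cite[Lem.~2.9]{JNPS}).
\end{remark}

\begin{remark}
The equality $\omega_0(A_P)=s(A_P)$ was used only for (ii)$\Rightarrow$(i),
and there it cannot be omitted. By \cite{GVW}, some generator $A_0$ of a
positive semigroup on a Banach lattice has $s(A_0)<\omega_0(A_0)=0$. Take
$A=A_0-I$, $P=I$ and $B=0$. Then $\omega_0(A)=-1$ and
$r(K)=r(R(1,A_0))<1$, so (ii) holds. But $A_P=A_0$, so (i) fails.
\end{remark}

Together, the two theorems give \cite[Prop.~3.3]{ELLC}.

\begin{corollary}\label{cor}
Let $X$, $U$ and $A$ be as in Theorem \ref{thm:adm}, let
$P\in\calL_+(X,X_{-1})$, and let $B$ be a difference of two operators in
$\calL_+(U,X_{-1})$. For each $q\in[1,\infty]$, system \eqref{pert} is
$eL^q$-ISS if and only if $s(A)<0$ and $r(R(0,A_{-1})P)<1$.
\end{corollary}

\begin{proof}
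By Theorem \ref{thm:adm}, $P$ and $B$ are $L^1$-admissible and
$\omega_0(A)=s(A)$. So (H) holds. By (F1), H\"older's inequality and Lemma
\ref{lem:local}, system \eqref{sys} is $eL^q$-ISS exactly when $s(A)<0$. We
saw that \eqref{lower} holds, with some constant, at every $\lambda>s(A)$.
Since $S\ge T$ gives $R(\lambda,A_P)\ge R(\lambda,A)\ge0$ for large $\lambda$,
Theorem \ref{thm:adm} applies to $A_P$ as well and gives
$\omega_0(A_P)=s(A_P)$. Now use Theorem \ref{thm:iss}.
\end{proof}

\section{Application}\label{sec:app}

We return to the renewal equation of \cite[Sect.~4]{ELLC},
\begin{equation}\label{renewal}
\begin{cases}
\partial_tz(t,a)=-\partial_az(t,a)-m(a)z(t,a),&t,a>0,\\[2pt]
z(t,0)=\displaystyle\int_0^\infty\beta(a)z(t,a)\,da+u(t),&t>0.
\end{cases}
\end{equation}
We assume that $\beta,m\in L^\infty(\R_+)$, $\beta\ge0$ and $m\ge m_0$ for a
constant $m_0>0$. On $X=L^1(\R_+)$ let $Af=-f'-mf$, with domain
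$\{f\in W^{1,1}(\R_+):f(0)=0\}$. This operator generates a weighted right
shift, which is positive and satisfies
$e^{-\|m\|_\infty t}\|f\|\le\|T(t)f\|\le e^{-m_0t}\|f\|$. Hence $s(A)<0$. As
the norm is additive on $X_+$, integration over $t$ gives \eqref{lower} with
$\lambda_0=0$ and $c=1/\|m\|_\infty$.

Put $\pi(a)=\exp(-\int_0^am)$, $Bv=-vA_{-1}\pi$ for $v\in\R$, and
$Pf=B\int_0^\infty\beta f$. For $f\in W^{1,1}(\R_+)$ we have
\[
-f'-mf=A(f-f(0)\pi)=A_{-1}f+Bf(0),
\]
so \eqref{pert} is the abstract form of \eqref{renewal}. For $\lambda>0$, the
choice $f(a)=e^{-\lambda a}\pi(a)$ gives $R(\lambda,A_{-1})B1=f\ge0$. Since
$\lambda R(\lambda,A_{-1})B1\to B1$ in $X_{-1}$, both $B$ and $P$ are
positive. Finally, $Kf=\pi\int_0^\infty\beta f$ has rank at most one. By
Corollary \ref{cor}, for each $q\in[1,\infty]$, system \eqref{renewal} is
$eL^q$-ISS if and only if
\[
r(K)=\int_0^\infty\beta(a)\pi(a)\,da<1,
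\]
which is the classical condition on the net reproduction number. In
particular, $\|\beta\|_\infty<m_0$ is sufficient. The weaker condition
$\|\beta\|_\infty<\|m\|_\infty$ stated in \cite[Sect.~4]{ELLC} is not: if
$\beta=2$, $m=1$ on $[0,1]$ and $m=3$ elsewhere, then
$r(K)>2(1-e^{-1})>1$.

\section{Conclusion}

Both theorems of \cite{ELLC} follow from basic semigroup theory. Under the
lower resolvent estimate, the Hille--Yosida inequality \eqref{HY} already
gives $L^1$-admissibility of positive control operators. Under (H) and
spectrum determined growth of the perturbed semigroup, robustness of ISS
reduces to the correspondence $z=Wy$, the identity \eqref{key} and the
domination of a Laplace integral. We have not examined whether \eqref{key} has
a counterpart for the unbounded couplings of \cite{EZZL}.

\end{document}
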